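\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{url}
\allowdisplaybreaks[1]

\begin{document}
\title{A Short Proof of Prescribed-Time Regulation for a Class of Nonlinear Systems with Unknown Input Gain and Appended Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krishnamurthy and Khorrami (arXiv:2108.03736) designed a controller to bring the measured state of an uncertain strict-feedback-like system to zero at a prescribed time, from every initial condition, with bounded input and bounded appended state. They assume triangular bounds on the uncertainties, cascading dominance of the upper diagonal terms, positive lower bounds on these terms and on the unknown input gain, and bounded-input-bounded-state appended dynamics. We give a short proof that this objective is attainable under the same assumptions. Their third-order adaptive controller is replaced by an explicit static time-varying feedback of funnel type, and the analysis becomes one induction on a scalar differential inequality. One extra factor in the feedback covers an input gain of unknown sign.
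\end{abstract}

\section{Introduction}
Asymptotic stabilization places no deadline on convergence. Finite-time stabilization \cite{BB00} asks that the origin be reached, and fixed-time stabilization \cite{Pol12} asks for a bound on the arrival time that is common to all initial states. In prescribed-time stabilization \cite{SWHK17}, the designer chooses the deadline $T$. Three lines of work bear on the present paper:
\begin{itemize}
\item State scaling \cite{SWHK17}: The state is multiplied by weights that blow up at $T$, so that convergence follows from boundedness. Descending powers of such a weight are combined with backstepping and Nussbaum functions in \cite{Desc}.
\item Time scaling: The interval $[0,T)$ is stretched to a half-line, on which one applies dynamic high-gain scaling \cite{KKK20,KK21} or adaptive backstepping \cite{YS22}.
\item Funnel and prescribed performance control \cite{IRS02,BR14,BIR21}: An error is confined to a time-varying set by a feedback that is singular on its boundary. Lanza \cite{Lan24} lets this set close at $T$ and obtains exact output tracking with a bounded input.
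\end{itemize}

We study the class of systems of Krishnamurthy and Khorrami \cite{KK21}:
\begin{align}
\dot x_i&=\phi_i(z,x,u,t)+\phi_{(i,i+1)}(x,t)x_{i+1},\quad 1\le i<n,\nonumber\\
\dot x_n&=\phi_n(z,x,u,t)+h(z,x,u,t)u,\nonumber\\
\dot z&=q(z,x,u,t).
\label{system}
\end{align}
Here $x\in\mathbb R^n$ is measured, $z\in\mathbb R^{n_z}$ is not, and $u\in\mathbb R$ is the input. The functions $\phi_{(i,i+1)}$ are known, whereas $\phi_i$, $h$, and $q$ are not. The main theorem of \cite{KK21} asserts that, under Assumptions A1--A6 below, a controller constructed there gives $x(t)\to0$ as $t\to T$ with $u$ and $z$ bounded. Its proof uses a time transformation, a solvability theorem for coupled Lyapunov inequalities, three controller states, two Lyapunov functions, and seven lemmas.

We obtain all three conclusions, under the same assumptions and for all initial conditions, from the feedback
\begin{align}
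u&=-g_n\tan\big(y_n+\tan(y_{n-1}+\cdots+\tan y_1)\big),\nonumber\\
y_i&=\frac{t\,x_i}{(T-t)^{n+1-i}},
\label{intro}
\end{align}
where $g_n$ is a sum of known functions. Thus we prove the theorem as a solution of the control problem posed in \cite{KK21}, with a different controller. The statement cannot be kept word for word: the original control law, evaluated pointwise, is unbounded along convergent trajectories when the disturbance does not vanish at the origin (Remark~2).

The ingredients of \eqref{intro} have precedents. The nested barriers and their stage-by-stage analysis follow Bechlioulis and Rovithakis \cite{BR14} and, most closely, Berger, Ilchmann, and Ryan \cite{BIR21}. A weight that vanishes at $t=0$, and so admits every initial state, goes back to \cite{IRS02}. Tangent barriers appear in \cite{ZY17}, descending powers in \cite{Desc}, and closing funnels in \cite{Lan24}. These funnel theorems do not cover the present problem. The funnels of \cite{BR14,BIR21} do not close in finite time, and \cite{BIR21,Lan24} feed back output derivatives, which in \eqref{system} contain the unknown $\phi_i$.

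What we add is a way to carry the barrier argument through \eqref{system}, whose coefficients may depend on states that have not yet been bounded. We estimate the perturbation at each stage \emph{relative to the coefficient that multiplies the control of that stage}. Cascading dominance passes this relative estimate on to the next stage.

Section~\ref{sec:formulation} states the problem and Section~\ref{sec:design} defines the feedback. The proof is in Section~\ref{sec:proof}. Sections~\ref{sec:example} and~\ref{sec:conclusion} contain an example and closing comments.

\section{Notations, Control Objective, and Assumptions}
\label{sec:formulation}

\noindent{\bf Notations:} We write $s=T-t$. For signals $f$ and $g>0$ on an interval $J$, the relation $f=O(g)$ means that $|f|\le Cg$ almost everywhere on $J$ for some constant $C$. This constant may depend on the system, the solution, $T$, and $J$. No such constant enters the controller.

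Given $T>0$, we seek a feedback that uses only $x$ and $t$ and, for every $x(0)$ and $z(0)$, yields
\begin{equation}
\lim_{t\to T}|x(t)|=0,\quad \sup_{[0,T)}|u|<\infty,\quad \sup_{[0,T)}|z|<\infty .
\label{objective}
\end{equation}
The assumptions are those of \cite{KK21}, with signs normalized as there. All inequalities hold for all values of the arguments. We take $n\ge2$; for $n=2$, the conditions involving $\phi_{(2,3)}$ are omitted.

\noindent{\bf Assumption A1} ({\em upper diagonal terms}):
The $\phi_{(i,i+1)}$ are continuous, and $\phi_{(i,i+1)}\ge\sigma$ for $1\le i<n$ with a constant $\sigma>0$.

\noindent{\bf Assumption A2} ({\em uncertain terms}):
There are known continuous non-negative functions $\Gamma(x_1)$ and $\phi_{(i,j)}(x,t)$, $j\le i$, and unknown constants $\theta,\phi_{n0}\ge0$ with
\begin{align}
|\phi_i|&\le\Gamma(x_1)\,\theta\sum_{j=1}^i\phi_{(i,j)}|x_j|,\quad 1\le i<n,\nonumber\\
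|\phi_n|&\le\Gamma(x_1)\Big\{\theta\sum_{j=1}^n\phi_{(n,j)}|x_j|+\phi_{n0}\Big\}.
\label{growth}
\end{align}
For some positive constants $\epsilon_{(i,j)}$ and $\tilde\epsilon_{(i,2)}$,
\begin{align}
\phi_{(i,1)}&\le\epsilon_{(i,1)}\phi_{(1,2)}, &&1\le i\le n,\label{ratio1}\\
\phi_{(i,2)}&\le\tilde\epsilon_{(i,2)}\sqrt{\phi_{(1,2)}\phi_{(2,3)}}, &&2\le i\le n,\label{ratio2}\\
\phi_{(i,j)}&\le\epsilon_{(i,j)}\phi_{(2,3)}, &&2\le j\le i<n.\label{ratio3}
\end{align}

\noindent{\bf Assumption A3} ({\em input gain}):
The function $h$ is continuous, and $h\ge\underline h$ with an unknown constant $\underline h>0$.

\noindent{\bf Assumption A4} ({\em cascading dominance}):
For $3\le i<n$, we have $\phi_{(i,i+1)}\ge\overline\rho_i\phi_{(i-1,i)}$ with constants $\overline\rho_i>0$.

\noindent{\bf Assumption A5} ({\em the first two upper diagonal terms}):
For some continuous non-negative $\tilde\phi_{(1,2)}$ and $\overline\phi_{(1,2)}$,
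\[
\tilde\phi_{(1,2)}(x_1)\le\phi_{(1,2)}/\phi_{(2,3)}\le\overline\phi_{(1,2)}(x_1).
\]

\noindent{\bf Assumption A6} ({\em appended dynamics}):
The $z$ subsystem is bounded-input-bounded-state stable with respect to $(x,u,t)$. Thus $z$ is bounded on any finite interval $[0,t_f)$ on which $x$ and $u$ are bounded.

\noindent{\bf Remark 1:}
The regularity needed for solutions to exist is implicit in \cite{KK21}. We adopt the usual Carath\'eodory conditions: $\phi_i$ and $q$ are measurable in $t$, continuous in their other arguments, and bounded on each compact set by an integrable function of $t$. Solutions are locally absolutely continuous and need not be unique. The only outside result we use is the basic existence and continuation theorem for such equations on an open domain \cite[Sec.~I.5]{Hale}: a solution exists from each initial point, it extends to a maximal one, and the graph of a maximal solution lies in no compact subset of the domain. $\diamond$

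\section{Control Design}
\label{sec:design}

\subsection{The Control Law}
Put $g_i=\phi_{(i,i+1)}$ for $1\le i<n$, and
\begin{equation}
g_n=1+g_{n-1}+\sum_{j=1}^n\phi_{(n,j)}.
\label{gn}
\end{equation}
Starting from $v_0=0$, define for $i=1,\ldots,n$
\begin{equation}
y_i=\frac{t\,x_i}{s^{n+1-i}},\qquad e_i=y_i+v_{i-1},\qquad v_i=\tan e_i,
\label{variables}
\end{equation}
and set
\begin{equation}
u=-g_n(x,t)\,v_n.
\label{control}
\end{equation}
The feedback is defined and continuous on
\[
D=\{(t,x)\in[0,T)\times\mathbb R^n:\ |e_i|<\pi/2,\ i=1,\ldots,n\},
\]
where the inequalities are imposed in order. This set is open in $[0,T)\times\mathbb R^n$. It contains $\{0\}\times\mathbb R^n$, because every $e_i$ vanishes at $t=0$. We regard the closed loop as an equation on $D\times\mathbb R^{n_z}$, so every initial condition is admissible.

\subsection{Closed-Loop Dynamics}
For $t>0$, differentiation gives
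\[
s\dot y_i=\Big(\frac st+n+1-i\Big)y_i+\frac{t\,\dot x_i}{s^{n-i}}.
\]
For $i<n$, the term $g_ix_{i+1}$ of $\dot x_i$ contributes $g_iy_{i+1}=g_i(e_{i+1}-v_i)$. For $i=n$, the term $hu$ contributes $-thg_nv_n$. Put $b_i=1$ for $i<n$, $b_n=th$, and $e_{n+1}=0$. Since $\dot v_i=(1+v_i^2)(\dot y_i+\dot v_{i-1})$, we obtain for $1\le i\le n$
\begin{equation}
s\dot v_i=(1+v_i^2)(\Delta_i-b_ig_iv_i),
\label{vdot}
\end{equation}
where
\begin{equation}
\Delta_i=\Big(\frac st+n+1-i\Big)y_i+\frac{t\,\phi_i}{s^{n-i}}+s\dot v_{i-1}+g_ie_{i+1}.
\label{Delta}
\end{equation}

\section{Stability Analysis and Main Result}
\label{sec:proof}
Let A1--A6 hold. Take any maximal closed-loop solution, defined on $[0,t_f)$ with $0<t_f\le T$. Fix $t_0\in(0,t_f)$. All estimates in the two lemmas are on $J=[t_0,t_f)$, where $|e_i|<\pi/2$ by the definition of $D$.

\smallskip
\noindent{\bf Lemma 1:}
The signal $\Gamma(x_1)$ is bounded. For $1\le j\le i\le n$, each of $1$, $g_j$, and $\phi_{(i,j)}$ is $O(g_i)$.

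\noindent{\bf Proof of Lemma 1:}
Since $|x_1|=s^n|e_1|/t\le\pi T^n/(2t_0)$, both $\Gamma(x_1)$ and $\overline\phi_{(1,2)}(x_1)$ are bounded. By A1, A5, A4, and \eqref{gn}, each term of the list $1,g_1,\ldots,g_n$ is then at most a constant times the next. The bound on $\phi_{(i,j)}$ follows from \eqref{ratio1} and \eqref{ratio3} if $i<n$, and from \eqref{gn} if $i=n$. $\diamond$

\smallskip
\noindent{\bf Lemma 2:}
The signals $v_1,\ldots,v_n$ are bounded.

\noindent{\bf Proof of Lemma 2:}
We use induction on $i$, with the hypothesis
\begin{equation}
v_0,\ldots,v_{i-1}=O(1),\qquad s\dot v_{i-1}=O(g_i).
\label{hyp}
\end{equation}
It holds for $i=1$ because $v_0=0$. Assume it for some $i\le n$. For $j\le i$, the signal $y_j=e_j-v_{j-1}$ is bounded, and hence so is
\[
t\,x_j/s^{n-i}=s^{i+1-j}y_j .
\]
Now \eqref{growth} and Lemma~1 give $t\phi_i/s^{n-i}=O(g_i)$. This includes $i=n$, where the additional term $t\,\Gamma(x_1)\phi_{n0}$ is bounded. Of the other terms in \eqref{Delta}, the first is bounded since $t\ge t_0$, the third is $O(g_i)$ by \eqref{hyp}, and the fourth is at most $\pi g_i/2$ in magnitude. Therefore $|\Delta_i|\le Cg_i$ for some $C>0$.

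We also have $b_i\ge b:=\min(1,t_0\underline h)>0$. By \eqref{vdot}, almost everywhere on $J$,
\[
s\,v_i\dot v_i\le(1+v_i^2)\,g_i\,|v_i|\,(C-b|v_i|).
\]
Thus $v_i^2$ decreases on every interval on which $|v_i|>C/b$, and so
\[
|v_i(t)|\le\max(|v_i(t_0)|,\,C/b),\qquad t\in J.
\]
If $i<n$, then $b_i=1$, so \eqref{vdot} and Lemma~1 give $s\dot v_i=O(g_i)=O(g_{i+1})$. This is \eqref{hyp} for $i+1$. $\diamond$

\smallskip
\noindent{\bf Theorem 1:}
Let \eqref{system} satisfy A1--A6, with the regularity in Remark~1, and let $T>0$. For every $x(0)$ and $z(0)$, the closed loop with the feedback \eqref{control} has a solution. Every maximal solution is defined on $[0,T)$ and satisfies \eqref{objective}.

\noindent{\bf Proof of Theorem 1:}
A solution exists by Remark~1. Along a maximal one, Lemma~2 gives $M$ with $|v_i|\le M$ on $J$ for all $i$. Inverting \eqref{variables},
\begin{equation}
x_i=\frac{(T-t)^{n+1-i}}{t}\,(\arctan v_i-v_{i-1}).
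\label{inverse}
\end{equation}
Hence $x$ is bounded on $J$. So is $u=-g_nv_n$, since $g_n$ is continuous on $\mathbb R^n\times[0,T]$. Both signals are continuous on $[0,t_0]$, so they are bounded on $[0,t_f)$. By A6, so is $z$.

Suppose that $t_f<T$. The map $(t,v)\mapsto(t,x)$ given by \eqref{inverse} sends $[t_0,t_f]\times[-M,M]^n$ continuously into $D$. The graph of the solution then lies in a compact subset of $D\times\mathbb R^{n_z}$, which contradicts maximality. Hence $t_f=T$, and \eqref{inverse} gives $x_i=O((T-t)^{n+1-i})\to0$ as $t\to T$. $\diamond$

\smallskip
An input gain of unknown sign is listed in \cite{KK21} as a topic for further work. The same proof handles it if one inserts a sign-changing gain, an idea of Nussbaum \cite{Nus83} that we use in the manner of \cite{BIR21}.

\smallskip
\noindent{\bf Corollary 1:}
Weaken the inequality in A3 to $|h|\ge\underline h$, with the sign of $h$ unknown. Then Theorem~1 holds for the feedback $u=-g_nv_n\cos v_n$.

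\noindent{\bf Proof of Corollary 1:}
By continuity, $h$ has a constant sign $\delta\in\{-1,1\}$. Now $b_n=th\cos v_n$, and only the passage from $|\Delta_n|\le Cg_n$ to a bound on $v_n$ changes. Choose $L>\max(|v_n(t_0)|,C/b)$ with $\cos L=\delta$. When $|v_n|$ is near $L$, we have $\delta|v_n|\cos v_n>C/b$, hence $b_n|v_n|>C$, and \eqref{vdot} gives $v_n\dot v_n<0$ at almost all such times. So $|v_n|$ never exceeds $L$ on $J$. $\diamond$

\smallskip
\noindent{\bf Remark 2:}
The control law in \cite[(6), (7), (36)]{KK21} is $u=u_1+u_2$, where, in the notation of that paper,
\begin{align*}
|u_1|&=r^n|K_c\eta|/\gamma_1,\\
|u_2|&=r^n|K_c\eta|\big(1/\gamma_1+\hat\theta_1\big)+\Gamma(x_1)\big(\gamma_2/\gamma_1+\hat\theta_1\big).
\end{align*}
The second identity holds because the sign function used there takes only the values $\pm1$. By construction, $\hat\theta_1\ge0$ and $\gamma_2/\gamma_1\ge c_{\gamma2}\,a'(t)$, where $c_{\gamma2}>0$ and the time transformation satisfies $a(t)\to\infty$ as $t\to T$. Consequently,
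\[
|u|\ge|u_2|-|u_1|\ge c_{\gamma2}\,\Gamma(x_1)\,a'(t),
\]
and $a'$ is unbounded near $T$. If $\phi_n$ does not vanish at $x=0$, then \eqref{growth} forces $\Gamma(0)>0$, so $x\to0$ makes $u$ unbounded. This observation concerns the values of the control law as written, and not an equivalent control along a sliding motion. The feedback \eqref{control} is continuous, so Theorem~1 needs no such distinction. $\diamond$

\smallskip
\noindent{\bf Remark 3:}
Besides $T$, the feedback uses only $\phi_{(n-1,n)}$ and $\phi_{(n,1)},\ldots,\phi_{(n,n)}$. The proof uses neither \eqref{ratio2} nor the lower bound in A5. As in \cite{KK21}, the result concerns the interval $[0,T)$ and exact measurement of $x$, and the feedback gains grow without bound although $u$ does not. Solutions starting at $t=0$ never leave $D$, so $u$ may be assigned arbitrarily outside $D$. A measurement error could, however, place the measured state outside $D$, and we make no claim about that case. $\diamond$

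\section{Illustrative Example}
\label{sec:example}
The example treated in \cite{KK21} is
\begin{align*}
\dot x_1&=(1+x_1^2)x_2,\\
\dot x_2&=(1+x_1^4)x_3+\theta_a\cos(x_2z_1)x_2\\
&\quad+\theta_b[1+\cos(tu)]e^{x_1}x_1^2\sin z_2,\\
\dot x_3&=\big[1+\tfrac12\sin t\cos z_2+x_1^4(1+e^{-|z_1|})\big]u\\
&\quad+\theta_cx_1^2\cos(x_3z_1)x_2+\theta_d(1+x_1^2),\\
\dot z_1&=-100z_1+z_2,\qquad \dot z_2=-100z_2+x_3^2+u,
\end{align*}
with unknown constants $\theta_a,\ldots,\theta_d$. For A2, take $\Gamma=\max(e^{x_1}|x_1|,1+x_1^2)$, $\phi_{(2,1)}=\phi_{(2,2)}=\phi_{(3,2)}=1$, and $\phi_{(1,1)}=\phi_{(3,1)}=\phi_{(3,3)}=0$. Assumptions A1, A3, and A5 hold with $\sigma=1$, $\underline h=1/2$, and $\overline\phi_{(1,2)}=3/2$. Assumption A4 is empty, and A6 holds because $z$ is the state of a stable linear filter driven by $x_3^2+u$. With $s=T-t$, the entire controller is
\[
u=-(3+x_1^4)\tan\Big(\frac{tx_3}{s}+\tan\Big(\frac{tx_2}{s^2}+\tan\frac{tx_1}{s^3}\Big)\Big).
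\]
By Theorem~1, it achieves \eqref{objective} for all parameter values and all initial conditions.

\section{Conclusion}
\label{sec:conclusion}
Under A1--A6, the regulation problem of \cite{KK21} is solved by a static feedback made of $n$ nested tangents. After scaling, every stage obeys the scalar equation \eqref{vdot}, whose perturbation is at most a constant times $g_i$. The barrier overcomes this constant whatever its size, so no parameter has to be estimated. We leave open whether a similarly short argument exists when only $x_1$ is measured.

\begin{thebibliography}{99}

\bibitem{BB00}
S.~P. Bhat and D.~S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol.~38, no.~3, pp.~751--766, 2000.

\bibitem{Pol12}
A.~Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~8, pp.~2106--2110, 2012.

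\bibitem{SWHK17}
Y.~Song, Y.~Wang, J.~Holloway, and M.~Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.

\bibitem{Desc}
``Prescribed-time control under unknown control gain and mismatched nonparametric uncertainties,'' journal article, abstract at \url{https://scholars.ln.edu.hk/en/publications/prescribed-time-control-under-unknown-control-gain-and-mismatched/}.

\bibitem{KKK20}
P.~Krishnamurthy, F.~Khorrami, and M.~Krstic, ``A dynamic high-gain design for prescribed-time regulation of nonlinear systems,'' \emph{Automatica}, vol.~115, art.~108860, 2020.

\bibitem{KK21}
P.~Krishnamurthy and F.~Khorrami, ``Prescribed-time regulation of nonlinear uncertain systems with unknown input gain and appended dynamics,'' arXiv:2108.03736, 2021. All statements here about this work refer to the arXiv version.

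\bibitem{YS22}
H.~Ye and Y.~Song, ``Robust adaptive prescribed-time control for parameter-varying nonlinear systems,'' arXiv:2210.12706, 2022.

\bibitem{IRS02}
A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.

\bibitem{BR14}
C.~P. Bechlioulis and G.~A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol.~50, no.~4, pp.~1217--1226, 2014.

\bibitem{BIR21}
T.~Berger, A.~Ilchmann, and E.~P. Ryan, ``Funnel control of nonlinear systems,'' \emph{Math. Control Signals Syst.}, vol.~33, pp.~151--194, 2021.

\bibitem{Lan24}
L.~Lanza, ``Exact output tracking in prescribed finite time via funnel control,'' \emph{Automatica}, vol.~170, art.~111873, 2024.

\bibitem{ZY17}
J.-X. Zhang and G.-H. Yang, ``Prescribed performance fault-tolerant control of uncertain nonlinear systems with unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~12, pp.~6529--6535, 2017.

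\bibitem{Hale}
J.~K. Hale, \emph{Ordinary Differential Equations}, 2nd~ed. Krieger, 1980.

\bibitem{Nus83}
R.~D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Syst. Control Lett.}, vol.~3, no.~5, pp.~243--246, 1983.

\end{thebibliography}
\end{document}
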